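\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\Adam}{\textsc{Adam}}
\newcommand{\Ada}{\textsc{Adagrad}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[The convergence threshold for adaptive dynamics]{The exact threshold for topological convergence of first order adaptive dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belotto da Silva and Gazeau described \Adam{} and related algorithms by a differential system with four time-dependent coefficients $h,r,p,q$. They proved that the loss tends to a critical value along bounded trajectories when $h$ and $r$ have positive limits, and they raised the question of the optimal threshold. We determine it. Under a scale-invariant form of their dissipation inequality, and for coefficients in a Hardy field, their conclusion holds for every $C^2$ loss if and only if
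\[
\liminf_{t\to\infty}\Big(\frac{r^2}{h}+\frac{r^3p}{h^2}\Big)>0
\quad\text{and}\quad
\int^{\infty}\frac{h}{r\sqrt{\eps+V}}\,dt=\infty,
\]
where $\dot V=p-qV$. Sufficiency holds under a weaker regularity hypothesis and contains their theorem. The term $r^3p/h^2$ shows that adaptivity can restore convergence when the friction alone is too weak. We also find that Nesterov's equation need not approach the critical set of a coercive $C^2$ loss, whatever its damping constant.
\end{abstract}

\maketitle

\section{Introduction}

Training a statistical model usually means solving a problem
\[
\min_{\theta\in\R^d} f(\theta)
\]
whose loss $f$ is not convex. Widely used methods such as \Adam{} \cite{KB} combine momentum with a coordinatewise step size, computed from past squared gradients as in \Ada{} \cite{DHS}. Belotto da Silva and Gazeau \cite{BG} showed that one differential system, equation \eqref{eq:ODE} below, describes \Adam{}, several of its variants, the heavy ball and Nesterov's method. A method is specified by four functions of time: the gain $h$, the friction $r$, and the rates $p$ and $q$ at which squared gradients are stored and forgotten.

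Their main result for general non-convex losses is the topological convergence theorem \cite[Theorem 3.1]{BG}. It says that, along every bounded trajectory, the loss tends to a critical value and the momentum tends to zero. It requires $h$ and $r$ to have positive limits. In \cite[\S3.1]{BG} the authors observe that this requirement is not optimal. They suggest that the right threshold is an inequality on $h$ and $r$ which allows decay of order at most $1/t$.

In this paper we replace their requirement by two explicit conditions, which are together necessary and sufficient (Corollary \ref{cor:iff}). The answer differs from the suggested one in three ways.
\begin{enumerate}
\item The threshold depends on the adaptive coefficients. For $h=t^{-3/2}$ and $r=3/t$, the theorem is false with $p=q=0$ and true with $p=1$, $q=0$. For $h=t^{-2}$ and $r=3/t$, it is the other way round.
\item Decay of order $1/t$ can be too fast. If $r\to0$, however slowly, and $h$ is constant or equal to $r$, then the theorem is false for all admissible $p$ and $q$.
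\item Faster decay can be harmless: as the first item shows, $h$ may decay like $t^{-2}$.
\end{enumerate}

Section \ref{sec:model} presents the system, the assumptions and the energy. The main results are stated in Section \ref{sec:main}. Section \ref{sec:appl} applies them to particular algorithms and gives the phase diagram for power laws. Section \ref{sec:concl} discusses guidelines and open questions. The proofs of the two theorems are in the appendices.

\subsection{Related work}

Barakat and Bianchi \cite{BB} proved convergence to the critical set for the \Adam{} equation. Barakat, Bianchi, Hachem and Schechtman \cite[Theorem 2.1]{BBHS} extended \cite[Theorem 3.1]{BG} to a more general source term in the memory equation, assuming that $h$, $r$ and $q$ have positive limits. For constant coefficients $h=r$ and $p=q$, Huffman and Cohen \cite{HC} recently found the sharp range $q\le4r(1+\eps/K^2)$, where $K$ bounds the partial derivatives of $f$. Outside this range they construct periodic orbits. In all these results the gain and the friction stay away from zero.

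Vanishing friction has mostly been studied without adaptivity, for the equation
\begin{equation}\label{eq:second}
\ddot\theta+a(t)\dot\theta+\nabla f(\theta)=0 .
\end{equation}
The choice $a=r_0/t$ models Nesterov's method \cite{SBC}. Cabot, Engler and Gadat \cite{CEG} proved that $\liminf|\nabla f(\theta(t))|=0$ if $f$ is coercive and $a$ is non-increasing and not integrable. They obtained more precise results for losses with finitely many critical points, especially in dimension one. For convex losses the values converge, although the trajectory itself may fail to converge when $r_0<3$ \cite{Mor}. Theorem 2.2 of \cite{BBHS} asserts that solutions of Nesterov's equation started at rest approach the critical set of any coercive loss with locally Lipschitz gradient. Corollary \ref{cor:nesterov} is a counterexample to that statement, which therefore needs a further hypothesis on the loss. This does not affect \cite[Theorem 2.1]{BBHS}.

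Too much friction also prevents convergence to a critical point. For the linear case of \eqref{eq:second} the sharp condition is due to Smith \cite{Smi}, and our condition \eqref{eq:R} plays the same role for the adaptive system. A non-convex system with unbounded damping is studied in \cite{Las}.

Several of our tools come from earlier work. The energy is that of \cite{BG}, which builds on \cite{Alv}. The completion of the square in Lemma \ref{lem:speed} is from \cite[Appendix A]{BG}. Differentiating the product of gradient and velocity is a standard device, see \cite{HJ}. Making a time-dependent system autonomous by adding a clock variable is classical, and auxiliary coordinates also appear in the example of \cite{HC}. To our knowledge, the quantity $r^3p/h^2$ has not appeared before.

\section{Presentation of the system}\label{sec:model}

\subsection{Notation}

Products, quotients and powers of vectors are taken coordinatewise, and $|\cdot|$ is the Euclidean norm. A dot denotes $d/dt$. We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$ for some constant $C$ and all large times, and $A\asymp B$ if $A\lesssim B\lesssim A$.

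\subsection{The continuous time model}

Let $f\in C^2(\R^d)$ and $\eps>0$. The system of \cite{BG} is
\begin{equation}\label{eq:ODE}
\left\{
\begin{aligned}
\dot\theta&=-m/\sqrt{v+\eps},\\
\dot m&=h(t)\nabla f(\theta)-r(t)m,\\
\dot v&=p(t)[\nabla f(\theta)]^2-q(t)v .
\end{aligned}\right.
\end{equation}
A \emph{bounded solution} is a solution on some interval $[t_0,\infty)$, with $v(t_0)\ge0$, whose component $\theta$ is bounded. We do not assume that $v$ is bounded.

\begin{Assumption}\label{ass:mono}
The functions $h,r>0$ and $p,q\ge0$ are $C^1$ and non-increasing on $(0,\infty)$.
\end{Assumption}

\subsection{The energy and the dissipation assumption}

Along a solution we put
\[
g=\nabla f(\theta),\qquad w=\sqrt{v+\eps},\qquad y=-\frac{m}{\sqrt{hw}},\qquad E=f(\theta)+\frac12|y|^2 .
\]
In \cite{BG} the energy $E$ decreases because $r+\dot h/(2h)-q/4\ge0$, and topological convergence is proved when the limit of this expression is positive. The following version of that strict inequality still makes sense when $r\to0$.

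\begin{Assumption}\label{ass:diss}
There are $\kappa>0$ and $t_*>0$ such that
\[
r+\frac{\dot h}{2h}-\frac q4\ \ge\ \kappa r\qquad\text{for } t\ge t_* .
\]
\end{Assumption}

Some inequality of this kind is needed, because of the periodic orbits of \cite{HC}. The two assumptions give
\begin{equation}\label{eq:basic}
q\le4r,\qquad 0\le-\dot h/h\le2r\qquad(t\ge t_*).
\end{equation}

\begin{lemma}\label{lem:energy}
Under Assumptions \ref{ass:mono} and \ref{ass:diss}, every solution satisfies, for $t\ge t_*$,
\begin{equation}\label{eq:y}
\dot\theta_i=\sqrt{\frac h{w_i}}\,y_i,\qquad
\dot y_i=-\sqrt{\frac h{w_i}}\,g_i-b_iy_i,\qquad
b_i\ge\kappa r+\frac{p\,g_i^2}{4w_i^2},
\end{equation}
and $\dot E=-\sum_ib_iy_i^2$. Along a bounded solution, $y$ is bounded, $E$ converges, and the functions $b_iy_i^2$ and $r|y|^2$ are integrable at infinity.
\end{lemma}

\begin{proof}
Differentiation gives the two equations, with
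\[
b_i=r+\frac{\dot h}{2h}+\frac{p g_i^2-qv_i}{4w_i^2}.
\]
The lower bound follows from $v_i\le w_i^2$. The terms containing $g_iy_i$ cancel in $\dot E$. Finally, $f(\theta)$ is bounded along a bounded solution.
\end{proof}

Note that \eqref{eq:y} involves only the coordinate $i$. It remains true when $g_i$ is replaced by any continuous force.

\section{Convergence analysis}\label{sec:main}

Define
\[
V(t)=\int_{t_*}^tp(\tau)\,e^{-\int_\tau^tq}\,d\tau,\qquad
W=\sqrt{\eps+V},\qquad
N(t)=\int_{t_*}^t\frac{h}{rW}\,d\tau .
\]
Thus $V$ is the memory produced by a gradient of size one. We consider a \emph{damping condition} and a \emph{reach condition}:
\begin{gather}
\liminf_{t\to\infty}\Big(\frac{r^2}{h}+\frac{r^3p}{h^2}\Big)>0,\tag{D}\label{eq:D}\\
\lim_{t\to\infty}N(t)=\infty.\tag{R}\label{eq:R}
\end{gather}

\subsection{Topological convergence}

\begin{theorem}[Sufficiency]\label{thm:suff}
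Suppose that Assumptions \ref{ass:mono} and \ref{ass:diss} and condition \eqref{eq:D} hold. Let $f\in C^2(\R^d)$, and consider a bounded solution of \eqref{eq:ODE}.
\begin{enumerate}
\item[(a)] We have $y(t)\to0$, and $f(\theta(t))$ tends to a limit $f_\star$.
\item[(b)] Suppose also that \eqref{eq:R} holds and that $\dot r=O(r^2)$. Then $f_\star$ is a critical value of $f$, and $m(t)\to0$. Moreover, with $t_1=\max\{t_0,t_*\}$,
\begin{equation}\label{eq:rate}
\frac1{N(t)}\int_{t_1}^t|\nabla f(\theta)|^2\,dN=O\big(N(t)^{-1/2}\big).
\end{equation}
\item[(c)] Under the hypotheses of (b), we have $\nabla f(\theta(t))\to0$ if
\begin{equation}\label{eq:extra}
r^2W=O(h)\qquad\text{or}\qquad p=O(q+h/r).
\end{equation}
In the second case $v$ is bounded, and $v(t)\to0$ if $\int^\infty q=\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:suff}. The proof in \cite{BG} studies the limit of the vector field as $t\to\infty$, which carries too little information when the coefficients tend to zero. We use instead a pointwise inequality: under \eqref{eq:D}, the force term in \eqref{eq:y} is bounded by a multiple of $b_i$, whatever the size of $v_i$.

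\subsection{Optimality of the conditions}

For the converse we exclude oscillating coefficients. A \emph{Hardy field} is a field of germs of real functions at $+\infty$ which is closed under differentiation. The germs that are meromorphic at infinity form a Hardy field. So do the germs built from $t$ and constants by arithmetic operations, $\exp$ and $\log$, and these include the coefficients of all the algorithms in \cite[Table 1]{BG}. We use two standard facts \cite{Ros}. Every element of a Hardy field has a limit in $[-\infty,\infty]$. Every Hardy field is contained in one that is closed under taking roots of positive elements.

\begin{Assumption}\label{ass:hardy}
The germs of $h$, $r$ and $p$ belong to a common Hardy field.
\end{Assumption}

\begin{theorem}[Necessity]\label{thm:nec}
Suppose that Assumptions \ref{ass:mono} and \ref{ass:diss} hold.
\begin{enumerate}
\item[(a)] If \eqref{eq:R} fails, there are a convex coercive $f\in C^\infty(\R)$ and a solution for which $\theta(t)$ converges to a point that is not a minimizer.
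\item[(b)] If Assumption \ref{ass:hardy} holds and \eqref{eq:D} fails, there are a coercive $f\in C^2(\R^2)$ and a bounded solution for which $f(\theta(t))$ has no limit and $\nabla f(\theta(t))\not\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:nec}. Together the two theorems give our main result.

\begin{corollary}[The exact threshold]\label{cor:iff}
Under Assumptions \ref{ass:mono}, \ref{ass:diss} and \ref{ass:hardy}, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $d$, every $f\in C^2(\R^d)$ and every bounded solution, $f(\theta(t))$ tends to a critical value of $f$ and $m(t)\to0$.
\item[(ii)] Conditions \eqref{eq:D} and \eqref{eq:R} hold.
\end{enumerate}
If \eqref{eq:extra} holds, they are also equivalent to the statement that $\nabla f(\theta(t))\to0$ for all such $f$ and all bounded solutions.
\end{corollary}

\begin{proof}
It only remains to check that \eqref{eq:D} implies $\dot r=O(r^2)$. The derivative of $1/r$ has a limit in $[0,\infty]$. If this limit were infinite, then $r=o(1/t)$, and \eqref{eq:basic} would give $h\ge t^{-1}$ for large $t$. Since $p$ is bounded, this contradicts \eqref{eq:D}.
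\end{proof}

\begin{remark}[On condition \eqref{eq:D}]
The following heuristic is not used in the proofs. A coordinate with preconditioner $w$ crosses a well of size one in a time of order $\sqrt{w/h}$. By \eqref{eq:y} it loses an energy of order $A+B$, where $A=r\sqrt{w/h}$ comes from friction and $B=p/\sqrt{hw^3}$ comes from the growth of $w$. Now $A^3B=r^3p/h^2$ does not depend on $w$. Condition \eqref{eq:D} says that no value $w\ge\sqrt\eps$ makes both losses small.
\end{remark}

\section{Application to first order algorithms}\label{sec:appl}

\subsection{\Adam{}, AdaFom and the heavy ball}

In \cite[Theorem 3.1]{BG} the coefficients are non-increasing $C^1$ functions of $t$ which are also $C^1$ in the variable $1/t$ at $0$. Their limits satisfy $h_\infty>0$ and $4r_\infty>q_\infty$. In particular $\dot h$ and $\dot r$ tend to zero, so that theorem is contained in the following special case of ours.

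\begin{corollary}
Suppose that Assumption \ref{ass:mono} holds, that $h_\infty>0$ and $4r_\infty>q_\infty$, and that $\dot h,\dot r\to0$. Along every bounded solution, $f(\theta)$ tends to a critical value, $\nabla f(\theta)\to0$, $m\to0$ and $v$ is bounded. If $\int^\infty q=\infty$, then $v\to0$.
\end{corollary}

\begin{proof}
Assumption \ref{ass:diss}, condition \eqref{eq:D} and the bounds $\dot r=O(r^2)$ and $p=O(h/r)$ are immediate. Condition \eqref{eq:R} holds because $W=O(\sqrt t)$.
\end{proof}

\subsection{Power laws}

Let
\[
h=h_0t^{-\eta_h},\qquad r=r_0t^{-\eta_r},\qquad p=p_0t^{-\eta_p},\qquad q=q_0t^{-\eta_q},
\]
with positive constants and non-negative exponents. The values $\eta_p=\infty$ and $\eta_q=\infty$ stand for $p\equiv0$ and $q\equiv0$.

\begin{corollary}[Phase diagram]\label{cor:power}
Suppose that these coefficients satisfy Assumption \ref{ass:diss}. Then statement (i) of Corollary \ref{cor:iff} holds if and only if
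\[
\min\Big\{2\eta_r,\ \frac{3\eta_r+\eta_p}2\Big\}\ \le\ \eta_h\ \le\ 1+\eta_r-\frac12\big(\min\{1,\eta_q\}-\eta_p\big)_+ .
\]
\end{corollary}

\begin{proof}
The first inequality is \eqref{eq:D}. If $\eta_q<1$, then $V\asymp p/q$. If $\eta_q\ge1$ and $\eta_p<1$, then $V\asymp t^{1-\eta_p}$. If $\eta_p=1<\eta_q$, then $V\asymp\log t$. In the remaining cases $V$ is bounded. Since $\int^\infty dt/(t\sqrt{\log t})=\infty$, the second inequality is \eqref{eq:R} in every case.
\end{proof}

For $r=r_0/t$, Assumption \ref{ass:diss} forces $\eta_q\ge1$, and the range reduces to the single value
\[
\eta_h=\min\{2,(3+\eta_p)/2\}.
\]
At this value \eqref{eq:extra} holds, so the gradient also tends to zero. Table \ref{tab} gives some examples.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
 & $h$ & $r$ & $p$ & $q$ & (D) & (R)\\ \hline
\Adam{}, constant rates & $r_0$ & $r_0$ & $q_0$ & $q_0$ & yes & yes\\ \hline
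\Adam{}, decaying gain & $t^{-\eta}$ & $r_0$ & $q_0$ & $q_0$ & yes & iff $\eta\le1$\\ \hline
Vanishing averaging rate & $r$ & $o(1)$ & any & any & no & yes\\ \hline
Nesterov & $1$ & $r_0/t$ & any & any & no & yes\\ \hline
No memory & $t^{-3/2}$ & $r_0/t$ & $0$ & $0$ & no & yes\\ \hline
\Ada{} memory & $t^{-3/2}$ & $r_0/t$ & $1$ & $0$ & yes & yes\\ \hline
No memory & $t^{-2}$ & $r_0/t$ & $0$ & $0$ & yes & yes\\ \hline
\Ada{} memory & $t^{-2}$ & $r_0/t$ & $1$ & $0$ & yes & no\\ \hline
\end{tabular}
\medskip
\caption{All entries are subject to Assumptions \ref{ass:mono}--\ref{ass:hardy}. Topological convergence holds exactly when both conditions hold.}\label{tab}
\end{table}

\subsection{Nesterov}

For Nesterov's equation the counterexample can be started in the usual way.

\begin{corollary}\label{cor:nesterov}
For every $r_0>0$ there are a coercive $f\in C^2(\R^2)$ and a point $\theta_0$ such that the solution of
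\[
\ddot\theta+\frac{r_0}t\dot\theta+\nabla f(\theta)=0,\qquad\theta(0)=\theta_0,\qquad\dot\theta(0)=0,
\]
does not approach the critical set of $f$, and $f(\theta(t))$ has no limit.
\end{corollary}

The proof is in \S\ref{ssec:nesterov}.

\section{Guidelines and final discussion}\label{sec:concl}

The results give two rules for choosing the coefficients. If the friction is sent to zero, the gain has to follow, so that $h\lesssim r^2+r^{3/2}p^{1/2}$. At the same time the effective learning rate $h/(rW)$ must not be integrable. Storing more squared gradients relaxes the first rule and tightens the second.

Some questions remain open. We do not treat the borderline of Assumption \ref{ass:diss}, where the left side is non-negative but not comparable to $r$. The necessity of \eqref{eq:D} is proved only under Assumption \ref{ass:hardy}. Its proof produces one trajectory for one $C^2$ loss, which is the class considered in \cite{BG}, and says nothing about smaller classes of losses. Finally, when \eqref{eq:extra} fails we control the gradient only in the mean sense of \eqref{eq:rate}.

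\appendix

\section{Proof of Theorem \ref{thm:suff}}\label{app:suff}

Fix a bounded solution. We may assume $t_0\ge t_*$. Constants may depend on the solution. The gradient $g$ and the Hessian $\nabla^2f(\theta)$ are bounded. Solving the equation for $v$ gives $v_i\le v_i(t_0)+CV$, so
\begin{equation}\label{eq:w}
\sqrt\eps\le w_i\lesssim W,\qquad |m|\lesssim\sqrt{hW}\,|y| .
\end{equation}
By \eqref{eq:D} there is a constant $C$ such that, at each large time,
\begin{equation}\label{eq:alt}
h\le Cr^2\qquad\text{or}\qquad h^2\le Cr^3p .
\end{equation}
Since $r$ and $p$ are bounded, it follows that $h\lesssim r^{3/2}$. If $r$ were integrable, $h$ would be bounded below by \eqref{eq:basic}, and then so would $r$, which is absurd. Hence
\[
\sigma(t)=\int_{t_*}^tr\,d\tau\longrightarrow\infty .
\]

\subsection{Convergence of the loss}

We claim that
\begin{equation}\label{eq:key}
\sqrt{h/w_i}\,|g_i|\lesssim b_i .
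\end{equation}
When the first alternative in \eqref{eq:alt} holds, the left side is $O(r)$, and $b_i\ge\kappa r$. When the second holds, we use both terms of the lower bound in \eqref{eq:y}:
\[
\Big(\sqrt{\frac h{w_i}}\,|g_i|\Big)^4=\frac{h^2g_i^4}{w_i^2}\lesssim r^3\cdot\frac{p\,g_i^2}{w_i^2}\lesssim b_i^4 .
\]
This proves \eqref{eq:key}.

Since $y$ is bounded, \eqref{eq:y} and \eqref{eq:key} give $|\dot y_i|\lesssim b_i$. The derivative of $y_i^3$ is therefore $O(b_iy_i^2)$, which is integrable by Lemma \ref{lem:energy}. So $y_i$ converges. Its limit is zero, because $ry_i^2$ is integrable and $r$ is not. Hence $f(\theta)=E-|y|^2/2$ converges, which proves (a).

\subsection{A bound on the speed}

From now on we assume \eqref{eq:R} and $\dot r=O(r^2)$.

\begin{lemma}\label{lem:speed}
We have $|\dot\theta|\lesssim r$.
\end{lemma}

\begin{proof}
Put $A=|g_i\dot\theta_i|/w_i$. From $\dot\theta_i=-m_i/w_i$ and $q\le4r$ we get
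\[
\frac d{dt}\dot\theta_i^2
=-\frac{2hg_i\dot\theta_i}{w_i}-2r\dot\theta_i^2-\frac{pg_i^2-qv_i}{w_i^2}\,\dot\theta_i^2
\le2hA-pA^2+2r\dot\theta_i^2 .
\]
Under the first alternative in \eqref{eq:alt}, $2hA\lesssim r^2|\dot\theta_i|\le r^3+r\dot\theta_i^2$. Under the second, $2hA-pA^2\le h^2/p\le Cr^3$. Let $\xi=\dot\theta_i/r=d\theta_i/d\sigma$. Using $\dot r=O(r^2)$, we find a constant $C_1>0$ such that, for large $\sigma$,
\[
\frac d{d\sigma}(1+\xi^2)\le C_1(1+\xi^2).
\]
Suppose that $1+\xi(\sigma)^2\ge2e^{C_1}$ at some large $\sigma$. On $[\sigma-1,\sigma]$ we then have $1+\xi^2\ge e^{-C_1}(1+\xi(\sigma)^2)\ge2$. On this interval $\xi$ therefore has constant sign and satisfies $\xi^2\ge\frac12e^{-C_1}\xi(\sigma)^2$. Hence $|\xi(\sigma)|\le\sqrt2\,e^{C_1/2}|\theta_i(\sigma)-\theta_i(\sigma-1)|$, which is bounded.
\end{proof}

\subsection{The limit is a critical value}

Since $d\log r/d\sigma$ is bounded, the last unit of $\sigma$-time before $t$ has $t$-length at least $c/r(t)$, with $c>0$. On that interval $p\ge p(t)$, and the integral of $q$ is at most $4$. Therefore $p/r\lesssim V$, and $|\dot V|\le p+qV\lesssim rV$.

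Thus the logarithms of $h$, $r$ and $W$ are Lipschitz functions of $\sigma$ for large $\sigma$. The same is then true of the logarithms of
\[
\nu=\frac1{rW}\qquad\text{and}\qquad\omega=\frac h{r^2W}=\frac{dN}{d\sigma}.
\]
In particular $\dot\nu=O(r\nu)$ and $\omega\lesssim N$. Now
\[
\frac d{dt}\big(\nu\ps gm\big)=\dot N|g|^2+(\dot\nu-r\nu)\ps gm+\nu\ps{\nabla^2f(\theta)\dot\theta}m .
\]
By Lemma \ref{lem:speed} and \eqref{eq:w}, the last two terms are bounded by a multiple of
\[
\frac{|m|}W\lesssim\sqrt{\frac hW}\,|y|=\dot N^{1/2}\,\big(r|y|^2\big)^{1/2}.
\]
By the Cauchy--Schwarz inequality and Lemma \ref{lem:energy}, their integral up to time $t$ is $O(\sqrt{N(t)})$. Also $\nu|\ps gm|\lesssim\sqrt\omega\,|y|\lesssim\sqrt N$. Integration gives \eqref{eq:rate}.

Since $N\to\infty$, it follows that $\liminf|g|=0$. So $\theta(t)$ has a limit point which is critical, and the value of $f$ at this point is $f_\star$.

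\subsection{The gradient, the memory and the momentum}

Suppose first that $r^2W=O(h)$, and put $n=rm/h$. By \eqref{eq:w}, $|n|\lesssim|y|\to0$. Moreover $dn/d\sigma=g+O(|n|)$. Hence the integral of $g$ over $[\sigma,\sigma+\ell]$ tends to zero for every fixed $\ell>0$. By Lemma \ref{lem:speed}, $g$ is a Lipschitz function of $\sigma$. So $\limsup|g|\le C\ell$ for every $\ell$, that is, $g\to0$.

Suppose next that $p=O(q+h/r)$. Then $r^3p/h^2\lesssim(r^2/h)^2+r^2/h$, so \eqref{eq:D} gives $h\lesssim r^2$. Consequently $p\lesssim r$ and $\dot w_i/w_i=O(r)$. The function
\[
Z=\frac1r\sum_i\frac{g_im_i}{w_i}=-\frac1r\ps g{\dot\theta}
\]
is bounded by Lemma \ref{lem:speed}, and
\[
\dot Z=\frac hr\sum_i\frac{g_i^2}{w_i}+O\Big(\frac{|\dot\theta|^2}r\Big)+O\Big(\sum_i\frac{|g_im_i|}{w_i}\Big).
\]
Here $|\dot\theta|^2/r\lesssim h|y|^2/r\lesssim r|y|^2$, and $|g_im_i|/w_i=\big(hg_i^2/(rw_i)\big)^{1/2}(ry_i^2)^{1/2}$. By Young's inequality,
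\[
\dot Z\ge\frac h{2r}\sum_i\frac{g_i^2}{w_i}-Cr|y|^2,
\qquad\text{so}\qquad
\int^\infty\frac hr\sum_i\frac{g_i^2}{w_i}\,dt<\infty .
\]
The hypothesis on $p$ also gives
\begin{equation}\label{eq:v}
2w_i\dot w_i=\dot v_i\le C\frac hr\,g_i^2+q\,(Cg_i^2-v_i).
\end{equation}
The last term is non-positive whenever $v_i\ge C\sup g_i^2$. At such times $\dot w_i$ is bounded above by an integrable function, so $w_i$ is bounded.

Use the time $N_0=\int_{t_*}^th/r\,d\tau$, which tends to infinity because $N_0\ge\sqrt\eps\,N$. We have shown that $\int^\infty|g|^2dN_0<\infty$. Also
\[
\int^\infty\Big|\frac{d\theta}{dN_0}\Big|^2dN_0=\int^\infty\frac rh|\dot\theta|^2dt\le\frac1{\sqrt\eps}\int^\infty r|y|^2dt<\infty .
\]
So $g$ is a uniformly continuous and square integrable function of $N_0$, and hence $g\to0$. If $\int^\infty q=\infty$, then \eqref{eq:v} and Gronwall's lemma give $v\to0$. This proves (c).

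It remains to prove that $m\to0$ in (b). If $h/r\to0$, this follows from $dm/d\sigma=(h/r)g-m$. Since $h\lesssim r^{3/2}$, the only other possibility is that $h$ and $r$ both have positive limits. Then $p=O(h/r)$, so $v$ is bounded by (c), and $|m|\lesssim|y|\to0$. \qed

\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}

\subsection{Failure of the reach condition}

Take $f(\theta)=\theta$ on $\R$ and start from $\theta=m=v=0$ at time $t_*$. Then $w=W$ and $m\ge0$, so $X=-\theta$ is non-decreasing. Since $E(t_*)=0$, Lemma \ref{lem:energy} gives $X(t)\ge\kappa\int_{t_*}^try^2\,d\tau$. Hence
\[
X(t)^2=\Big(\int_{t_*}^t\sqrt{h/W}\,|y|\,d\tau\Big)^2\le N(t)\int_{t_*}^try^2\,d\tau\le\frac{N(t)X(t)}\kappa .
\]
If \eqref{eq:R} fails, then $X$ is bounded and $\theta$ converges. We may change $f$ outside a compact interval containing the trajectory so that it becomes convex and coercive. This proves (a).

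\medskip

We turn to (b). We first steer one coordinate $x$ across a fixed well infinitely often, using time-dependent potentials that tend to zero. Before each crossing $x$ oscillates in a shallow well. This increases its preconditioner and makes the crossing almost free of loss. We then replace the dependence on time by a dependence on a second coordinate $z$.

\subsection{A change of time}

Let $\mathcal H$ be a Hardy field which contains $h,r,p$ and is closed under roots. Since \eqref{eq:D} fails, both $r^2/h$ and $r^3p/h^2$ tend to zero. Define the following elements of $\mathcal H$:
\[
P=\frac p{\sqrt h},\qquad L=(1+P)^{1/3},\qquad\rho=\frac{\sqrt h}L,\qquad\Pi=\frac P{1+P}=\frac p{\rho L^4}.
\]
Let $\Pi_\infty\in[0,1]$ be the limit of $\Pi$. We have $\rho^{-3}=h^{-3/2}+ph^{-2}$, so $r/\rho\to0$.

By \eqref{eq:basic} and $\dot p\le0$, the derivative of $1/\rho$ is at most $4r/(3\rho)$. This derivative has a limit, which cannot be negative because $1/\rho>0$. So the limit is zero, and in particular $\int^\infty\rho=\infty$.

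We use the time $s=\int\rho\,dt$, and a prime on a function of time denotes $d/ds$. All times below are large. By the above and \eqref{eq:basic},
\begin{equation}\label{eq:slow}
r/\rho,\quad q/\rho,\quad\rho'/\rho,\quad h'/h,\quad L'/L\ \longrightarrow\ 0 .
\end{equation}

Consider a single coordinate $(x,m,v)$ of \eqref{eq:ODE}, with the partial derivative of $f$ replaced by a force $g$. In the variables $u=-\rho m/h$ and $M=w/L^2$ its equations are
\begin{equation}\label{eq:scalar}
x'=\frac uM,\qquad u'=-g-\alpha u,\qquad(M^2)'=\Pi g^2-\beta M^2,
\end{equation}
where
\[
\alpha=\frac r\rho+\frac{h'}h-\frac{\rho'}\rho,\qquad\beta=\frac q\rho\,\frac v{w^2}+4\frac{L'}L .
\]
By \eqref{eq:slow}, $\alpha$ and $\beta$ tend to zero, uniformly over all solutions. The kinetic energy is $K=u^2/(2M)=y^2/2$, and \eqref{eq:y} gives $K'\le-gx'$. The same inequality holds for the limit system
\begin{equation}\label{eq:limit}
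x'=\frac uM,\qquad u'=-g,\qquad(M^2)'=\Pi_\infty g^2 .
\end{equation}

\subsection{One crossing}

Fix an even function $U\in C^\infty(\R)$ supported in $[-1,1]$, with $U\le0$ and $U(0)=-1$. We call a state \emph{parked} if $u=0$ and $4<|x|<6$. Under the force $dU/dx$ alone, a parked state keeps its position and $v$ does not increase.

\begin{lemma}\label{lem:cross}
There are $\delta_0,C>0$ with the following property. Let $0<\delta\le\delta_0$, and let a parked state be given at a time $s_0$. Then there are smooth functions $\varphi_1,\varphi_2$ with compact support in $(s_0,\infty)$, and four intervals of length one in $(s_0,\infty)$, such that:
\begin{enumerate}
\item $|\varphi_j|+|\varphi_j'|+|\varphi_j''|\le C\delta$, and $\varphi_j'=0$ outside the four intervals;
\item the solution of \eqref{eq:scalar} with $g=\partial_x\big(U(x)+\varphi_1(s)x+\varphi_2(s)x^2\big)$ satisfies $|x|\le9$ at all times, and $|x'|\le2$ on the four intervals;
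\item this solution passes through $x=0$, and after the last interval $\varphi_1=\varphi_2=0$ and the solution is parked.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry we may assume that the initial position $x_0$ lies in $(4,6)$. We describe the potential that is added to $U$, up to terms that do not depend on $x$. Fix a smooth non-decreasing function $\chi$ which vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and equals $1$ on $[1,\infty)$. In this proof the constants in $O(\cdot)$ do not depend on $\delta$ or on the initial state.

\smallskip
\emph{Step 1: switching on a shallow well.}
Put $X=x-x_0-1$. For a large time $S$, add the potential $\frac\delta2\chi(s-S)X^2$. As long as $x>1$, the energy $e=\frac\delta2\chi X^2+K$ satisfies $e'\le\frac\delta2\chi'X^2$. Since $e(S)=0$ and $X(S)^2=1$, this gives $\limsup_{s\downarrow S}e/\chi\le\delta/2$. It also gives $(e/\chi)'\le0$ for $s>S$. Hence $e\le\delta\chi/2$ and $|X|\le1$. In particular $x$ stays in $(4,8)$, where $U=0$.

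We claim that, for small $\delta_0$ and all large $S$, we have $|x'|\le2$ and $|X|\ge1/4$ on $[S,S+1]$, and that $M(S+1)$ stays in a compact subset of $(0,\infty)$ as $S\to\infty$. The upper bound for $M$ follows from $M(S)\le w(s_0)$ and $|g|\le\delta$.

If $P$ is bounded, then $M\ge\sqrt\eps/L^2$ is bounded below. Since $|u|\le2\delta$, we get $x'=O(\delta)$, and the claim follows.

If $P\to\infty$, then $\Pi\to1$, and on $[S,S+1]$ equation \eqref{eq:scalar} gives
\[
|u(s)|\le(1+o(1))\int_S^s|g|,\qquad M(s)^2\ge(1-o(1))\int_S^sg^2
\]
as $S\to\infty$. By the Cauchy--Schwarz inequality, $|x'|\le(1+o(1))\sqrt{s-S}$. So $x$ moves by at most $2/3+o(1)$, and $|X|\ge1/4$. Then $|g|\ge\delta\chi/4$, which bounds $M(S+1)$ from below. The claim is proved.

We can therefore choose a sequence $S\to\infty$ along which $(X,u,M)(S+1)$ converges. The limit has $X\ne0$, $M>0$ and energy at most $\delta/2$. In Steps 2 and 3 we measure time from $S$, and we follow the solution of the limit system \eqref{eq:limit} which starts from this state at time $1$.

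\smallskip
\emph{Step 2: increasing the preconditioner.}
Keep the force $g=\delta X$. The energy does not increase, so $|X|\le1$ and $X'$ is bounded. The function $M$ is non-decreasing and $M^2\le M(1)^2+\delta^2s$, so $\int^\infty ds/M=\infty$.

We show that $u$ has arbitrarily large zeros. Suppose that $u>0$ for all large $s$; the other sign is symmetric. Then $X$ is increasing and bounded, so $\liminf u=0$. If $X$ stays non-positive, then $u'=-\delta X\ge0$, a contradiction. Otherwise $u'$ is eventually bounded above by a negative constant, which contradicts $u>0$.

Next, if $\Pi_\infty>0$, then $M\to\infty$. Indeed, if $M$ were bounded, then $X^2$ would be integrable, and so $X\to0$. The function $J=u^2+\delta MX^2$ would then tend to zero along the zeros of $u$. This is impossible, because $J(1)>0$ and $J'=\delta M'X^2\ge0$.

Let $s_1>1$ be a zero of $u$, and put $x_1=x(s_1)\in(4,8)$ and $M_1=M(s_1)$. If $\Pi_\infty>0$, we take $M_1\ge1$, and Step 3 will specify how large it has to be. If $\Pi_\infty=0$, then $L\to1$ and $M$ is a constant which is at least $\sqrt\eps$. In both cases $M\ge\min\{1,\sqrt\eps\}$ from time $s_1$ on.

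\smallskip
\emph{Step 3: crossing the deep well.}
Put $c=(x_1-5)/2$ and $A=(x_1+5)/2>9/2$. On $[s_1,s_1+1]$, use $\chi(s-s_1)$ to interpolate the added potential from $\frac\delta2X^2$ to $\frac\delta2(x-c)^2$. On this interval the force is $O(\delta)$, so $u$, $x'$ and $x-x_1$ are $O(\delta)$. At its end, the energy in the potential $U(x)+\frac\delta2(x-c)^2$ is
\[
\tfrac\delta2A^2+O(\delta^2).
\]
On $[-1,1]$ this potential is at most $\frac\delta2(5/2)^2$. So, for small $\delta_0$, a frictionless particle of constant mass with this energy oscillates between two simple turning points, located at $x_1+O(\delta)$ and $-5+O(\delta)$.

If $\Pi_\infty=0$, this is exactly the motion \eqref{eq:limit}. If $\Pi_\infty>0$, use the time $s/\sqrt{M_1}$ and the variables $u/\sqrt{M_1}$ and $M/M_1$. System \eqref{eq:limit} keeps its form, with $\Pi_\infty$ replaced by $\Pi_\infty M_1^{-3/2}$. For fixed $\delta$ and $M_1\to\infty$, the solution therefore approaches the frictionless motion on bounded intervals of the new time, uniformly in $x_1\in[4,8]$.

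Thus in both cases we can fix $s_1$ and a time $s_2>s_1+1$ such that
\[
u(s_2)=0,\qquad|x(s_2)+5|<\tfrac12,\qquad|x|<9\ \text{ on }[1,s_2].
\]
On $[s_2,s_2+1]$ we switch off the added potential, by multiplying it by $1-\chi(s-s_2)$. On this interval $u$ and $x'$ are again $O(\delta)$.

\smallskip
\emph{Step 4: stopping.}
Return to \eqref{eq:scalar}, and use the same potentials translated by $S$. As $S\to\infty$ along our sequence, the solution on $[S+1,S+s_2+1]$ converges uniformly to the one just described, by continuous dependence. Fix a large $S$ in the sequence. The bounds of Step 3 then hold with larger constants, and $M\ge\frac12\min\{1,\sqrt\eps\}$ on $[S+s_1,S+s_2+2]$.

On $[S+s_2+1,S+s_2+2]$, add the potential $\lambda\chi'(s-S-s_2-1)\,x$. The equation $u'=-\lambda\chi'-\alpha u$ is linear, so there is a $\lambda=O(\delta)$ for which $u$ vanishes at the end of the interval. On this interval $x'=O(\delta)$. For small $\delta_0$ the final position satisfies $|x+5|<1$, so the final state is parked.

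The four intervals start at $S$, $S+s_1$, $S+s_2$ and $S+s_2+1$.
\end{proof}

\subsection{The clock}

Start from a parked state with $v=0$ at a large time $s_0$. Apply Lemma \ref{lem:cross} repeatedly, with $\delta_k=\delta_0\,32^{-k}$ at stage $k=1,2,\dots$. This defines $x$, $\varphi_1$ and $\varphi_2$ on $[s_0,\infty)$. Let $\mathcal S_k$ be the set of left endpoints of the four intervals of stage $k$, and put
\[
\zeta(s)=\sum_{k\ge1}4^{-k}\sum_{S\in\mathcal S_k}\sech\big(2^{-k}(s-S)\big).
\]
This function is smooth, positive and integrable, and it tends to zero. On the four intervals of stage $k$ we have $\zeta\ge4^{-k}/2$.

The first two derivatives of a term of index $k$ are bounded by $2^{-k}$ times that term. For each $k$, the terms of smaller index decay faster than those of index $k$, so they are $o(\zeta)$ as $s\to\infty$. Hence
\begin{equation}\label{eq:zeta}
\zeta'=o(\zeta),\qquad\zeta''=o(\zeta).
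\end{equation}

We define a second coordinate $(z,m_z,v_z)$ by prescribing its momentum $m_z=-\rho\zeta$. The force that produces this momentum is
\[
\psi=\frac{\dot m_z+rm_z}h=-\frac{\zeta'+\gamma\zeta}{L^2},\qquad\text{where }\gamma=\frac{\rho'}\rho+\frac r\rho .
\]
The function $\gamma$ lies in $\mathcal H$ and tends to zero. So $\gamma'=\dot\gamma/\rho$ has a limit, and this limit must be zero. Since $L\ge1$, it follows from \eqref{eq:slow} and \eqref{eq:zeta} that
\begin{equation}\label{eq:psi}
\psi=o(\zeta/L^2),\qquad\psi'=o(\zeta).
\end{equation}

Let $v_z$ solve $v_z'=\Pi L^4\psi^2-(q/\rho)v_z$ with $v_z(s_0)=0$. This is the memory equation for the force $\psi$. Its source term is $O(\zeta^2)$, so $v_z$ and $v_z'$ are bounded. Finally, let $z$ solve the position equation
\[
z'=\zeta/\sqrt{v_z+\eps},\qquad z(s_0)=0 .
\]
Then $z$ is $C^2$, with $z'\asymp\zeta$ and $z''=O(\zeta)$. It increases to a finite limit $z_\infty$, and it has a $C^2$ inverse $s(z)$ on $[0,z_\infty)$.

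\subsection{The loss}

For $0\le z<z_\infty$ and $s=s(z)$, define $F_1,F_2$ and $G$ by
\[
F_j(z)=\varphi_j(s),\qquad
\frac{dG}{dz}=\psi(s)-\sum_{j=1}^2\frac{dF_j}{dz}\,x(s)^j,\qquad G(0)=0 .
\]
These functions are $C^2$. During stage $k$ we have $F_j=O(\delta_k)$, and the derivatives of $F_j$ vanish outside the four intervals. On these intervals,
\[
\frac{dF_j}{dz}=\frac{\varphi_j'}{z'}=O(4^k\delta_k),\qquad
\frac{d^2F_j}{dz^2}=\frac{\varphi_j''}{z'^2}-\frac{\varphi_j'z''}{z'^3}=O(16^k\delta_k),
\]
and $dx/dz=x'/z'=O(4^k)$. Thus, throughout stage $k$,
\[
\frac{dG}{dz}=\psi+O(4^k\delta_k),\qquad\frac{d^2G}{dz^2}=\frac{\psi'}{z'}+O(16^k\delta_k).
\]
We have $16^k\delta_k\to0$. By \eqref{eq:psi}, the functions $F_j$ and the first two derivatives of $F_j$ and $G$ therefore tend to zero as $z\to z_\infty$. So these functions remain $C^2$ if we extend $F_j$ by zero and $G$ by a constant to $z\ge z_\infty$. For $z<0$ we put $F_j=0$ and take any $C^2$ extension of $G$.

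Now let
\[
f(x,z)=U(x)+F_1(z)\,x+F_2(z)\,x^2+G(z).
\]
Then $f\in C^2(\R^2)$. Along the curve $\theta=(x,z)$, the derivative $\partial_xf$ is the force of Lemma \ref{lem:cross}, and $\partial_zf=\psi$. So we have constructed a bounded solution of \eqref{eq:ODE}. We make $f$ coercive by changing it outside a large ball.

Along this solution, $f(\theta)-U(x)\to G(z_\infty)$ and $\partial_xf(\theta)-\frac{dU}{dx}(x)\to0$. The coordinate $x$ crosses $[-1,1]$ at every stage. So $U(x)$ takes the values $0$ and $-1$ at arbitrarily large times, and $|dU/dx|\ge1$ at arbitrarily large times. Hence $f(\theta)$ has no limit and $\nabla f(\theta)\not\to0$. \qed

\subsection{Proof of Corollary \ref{cor:nesterov}}\label{ssec:nesterov}

Apply the construction with $h=1$, $r=r_0/t$, $p=q=0$ and $\eps=1$. Then $v\equiv0$, system \eqref{eq:ODE} is Nesterov's equation, and we may take $s=t$. It remains to continue the solution back to $t=0$.

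Keep $x$ at its initial parked position on $[0,s_0]$. Extend $\dot z=\zeta$ to a smooth function on $[0,\infty)$ which is positive for $t>0$ and equals $2t$ near $0$. For $z<0$, choose the extension of $G$ given by
\[
\frac{dG}{dz}(z(t))=-\ddot z(t)-\frac{r_0}t\,\dot z(t),\qquad0<t\le s_0 .
\]
The same formula holds for $t$ slightly larger than $s_0$, so the extension is smooth at $z=0$. The right side is constant near $t=0$, and we give $dG/dz$ this constant value for $z\le z(0)$. Finally we make $f$ coercive as before. The resulting solution starts at rest at $t=0$. \qed

\end{document}
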